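\documentclass[11pt, a4paper]{amsart}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage, times}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\ItInfEx}{[\mathbf{ItInfEx}]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Learning Half-Spaces by Counting Errors]{Learning Half-Spaces in the Limit \\ by Counting Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An iterative learner computes each hypothesis from the previous one and a single new datum.
Khazraei, K\"otzing and Seidel proved, by analyzing a geometric locking algorithm, that such a learner can identify the half-spaces of the integer grid from informant.

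We give a short, self-contained proof of their theorem in every dimension.
In dimension one, it suffices to remember the last misclassified datum.
In all higher dimensions, it suffices to remember the number of misclassified data.
\end{abstract}

\maketitle

\section{Introduction}

In \emph{inductive inference}, a learner watches an infinite stream of data about an unknown set and has to settle on a description of it.
Suppose, for example, that the set is a half-plane of the grid $\Z^2$.
Having heard that $(0,0)$ lies inside and $(3,1)$ outside, the learner might guess $x_1\leq 0$, and on hearing that $(1,-4)$ lies inside it might revise this to $x_1+x_2\leq 0$.
A stream that eventually labels every point is called an \emph{informant}.
In the model of Gold \cite{Gol67}, the learner succeeds if, on every informant, it makes finitely many revisions and its last guess is right.

If all past data can be consulted, every uniformly decidable class is learned by Gold's \emph{identification by enumeration}, which outputs the first hypothesis that fits the data.
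An \emph{iterative} learner \cite{Wie76,LZ96} sees only its current hypothesis and the current datum.
This is a real restriction \cite{OSW86,JLZ07}: a datum that is dropped because it fits the current guess may be needed later, and the informant does not have to repeat it.

Khazraei, K\"otzing and Seidel \cite[Theorem~6.4]{KKS20} showed that half-spaces are nevertheless iteratively learnable from informant.
Their learner collects data until it finds a positive and a negative simplex that face each other on neighboring lattice hyperplanes, and then locks on the corresponding half-space until it is contradicted.
Their analysis computes the distance between neighboring lattice hyperplanes and shows that a lock is always reached, that wrong locks are broken, and that the distances of successive locks decrease within a finite set.
We are not aware of another proof of the theorem.

We prove the same theorem with different learners, for which locks, simplices and distances are not needed.
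In dimension $d\geq 2$, the learner runs through a list of all half-spaces and advances by one position whenever it errs.
It cannot pass the target, so it comes to rest at a half-space that is wrong on at most finitely many points.
Distinct half-spaces differ on infinitely many points, so this half-space is the target.
In dimension one the last step fails, and we give a separate argument of a few lines.

Both ingredients for $d\geq 2$ have appeared before.
Advancing on an error is the iterative form of Gold's enumeration.
Kleinberg, Mehrotra, Saberi and Velegkas \cite[Theorem~1.3]{KMSV26} use this rule to identify finite classes from positive data up to finitely many errors; this is the closest argument we know.
Lange and Grieser \cite{LG03} study iterative learning when every datum recurs infinitely often, which is another way of making dropped data harmless.
That distinct half-spaces differ infinitely often is one of the steps in \cite[Section~7]{KKS20}, where it serves to break wrong locks; we reprove it with a single ray of grid points.
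Our contribution is the observation that this one fact makes the rest of the geometry unnecessary, together with the learner for dimension one.

Section~\ref{sec:prelim} fixes the model.
In Section~\ref{sec:line} we state the theorem and prove it for $d=1$, and in Section~\ref{sec:higher} we prove it for $d\geq 2$.
Section~\ref{sec:additional}, which is not needed for the theorem, records some further properties.

\section{Iterative Learners and Informants}\label{sec:prelim}

We write $\N=\{0,1,2,\ldots\}$ and identify grid points with natural numbers through a computable bijection.
A set $L\subseteq\Z^d$ gives a point $x$ the \emph{label} $L(x)=1$ if $x\in L$, and $L(x)=0$ otherwise.
A \emph{datum} is a pair $(x,y)\in\Z^d\times\{0,1\}$, and $L$ \emph{misclassifies} it if $L(x)\neq y$.
An \emph{informant for $L$} is a sequence of data $I(t)=(x_t,L(x_t))$, $t\in\N$, in which every point of $\Z^d$ occurs at least once.

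A \emph{hypothesis space} is a sequence $(L_i)_{i\in\N}$ of subsets of $\Z^d$ for which $L_i(x)$ is computable from $i$ and $x$.
An \emph{iterative learner} consists of an initial hypothesis $h_0\in\N$ and a computable update function $u$.
On an informant $I$ it outputs the hypotheses
\[ h_0, \qquad h_{t+1}=u(h_t,I(t)) \quad (t\in\N), \]
and it makes a \emph{mind change} whenever $h_{t+1}\neq h_t$.
It \emph{learns} $L$ if, on every informant for $L$, the sequence $(h_t)_{t\in\N}$ is eventually constant with a value $j$ satisfying $L_j=L$.
A class belongs to $\ItInfEx$ if, for some hypothesis space, a single iterative learner learns all of its members.

\section{Learning Half-Spaces on the Integer Line}\label{sec:line}

We begin with the concept class and the theorem, both for arbitrary dimension.

\begin{definition}[Half-Space, $\CalC_d$]
Let $d\geq 1$. For $a_0\in\Z$ and $a\in\Z^d$ put
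\[ H(a_0,a)=\{\,x\in\Z^d \mid a\cdot x\leq a_0\,\}. \]
The \emph{class of half-spaces} is $\CalC_d=\{\,H(a_0,a)\mid a_0\in\Z,\ a\in\Z^d\setminus\{0\}\,\}$.
We fix a computable bijection between $\N$ and $\Z\times\Z^d$, and write $H_i=H(a_0,a)$ if $i$ is the code of $(a_0,a)$.
\end{definition}

Evaluating the inequality decides membership, so $(H_i)_{i\in\N}$ is a hypothesis space.
Rational slopes and real displacements, as allowed in \cite[Section~7]{KKS20}, give the same class:
if $r\in\Q^d\setminus\{0\}$, $\Delta\in\R$, and $q>0$ is a common denominator of the entries of $r$, then
$\{x\in\Z^d\mid r\cdot x+\Delta\geq 0\}=H(\lfloor q\Delta\rfloor,-qr)$.

\begin{theorem}[$\CalC_d\in\ItInfEx$]\label{thm:main}
For every $d\geq 1$, there is an iterative learner with a total update function that learns $\CalC_d$ from informant in the hypothesis space $(H_i)_{i\in\N}$.
\end{theorem}

On the line, a classical way to learn a threshold of known orientation is to keep the largest positive example.
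We let the last error determine the orientation as well.

\begin{proof}[Proof for $d=1$]
For a datum $(x,y)$, let $R(x,y)$ be the half-line that labels all points $z\leq x$ with $y$ and all points $z>x$ with $1-y$.
Thus $R(x,1)=H(x,1)$ and $R(x,0)=H(-x-1,-1)$, and every member of $\CalC_1$ has this form.
The learner starts with the code of the coefficient pair $(0,0)$, which tells it that no datum has been read.
If a datum $(x,y)$ is the first one, or is misclassified by the current hypothesis, the learner outputs the code just given for $R(x,y)$.
Otherwise it keeps its hypothesis.

Let the target be $R(b,\lambda)$, and consider a moment at which the informant presents $(b,\lambda)$.
If this is the first datum, the learner adopts the target.
If not, its hypothesis is $R(x,y)$ for some earlier datum $(x,y)$, which for $x=b$ is already the target.
For $x<b$ we have $y=\lambda$, so $R(x,y)$ labels $b$ with $1-y=1-\lambda$.
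For $x>b$ we have $y=1-\lambda$, so $R(x,y)$ labels $b$ with $y=1-\lambda$.
In both cases $(b,\lambda)$ is misclassified and the learner adopts the target.
After this it never errs, so its hypothesis stays the same.
\end{proof}

\section{Learning Half-Spaces in Higher Dimension}\label{sec:higher}

We need one geometric fact.

\begin{lemma}\label{lem:ray}
Let $d\geq 2$. If $H_i\neq H_j$, then $H_i$ and $H_j$ differ on infinitely many points.
\end{lemma}

\begin{proof}
Call the two sets $H(a_0,a)$ and $H(b_0,b)$, in such an order that some point $p$ lies in the first but not in the second.
Since $d\geq 2$, the equation $a\cdot v=0$ has a nonzero solution $v\in\Z^d$.
Replacing $v$ by $-v$ if necessary, we may assume $b\cdot v\geq 0$.
Then, for all $k\in\N$,
\[ a\cdot(p+kv)=a\cdot p\leq a_0 \qquad\text{and}\qquad b\cdot(p+kv)\geq b\cdot p>b_0. \]
So all points $p+kv$ lie in the first set and not in the second.
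\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d\geq 2$]
The learner counts its errors:
\[
h_0=0, \qquad
u(i,(x,y))=\begin{cases}
i, &\text{if } H_i(x)=y;\\
i+1, &\text{otherwise.}
\end{cases}
\]
Fix an informant for the target $H_m$.
The counter moves up in steps of one and cannot leave the value $m$, so it has a constant value $j\leq m$ from some time $t_0$ on.
Then $H_j$ classifies correctly every datum presented from time $t_0$ on.
As every point is presented at some time, $H_j$ and $H_m$ can differ only on the finitely many points presented before $t_0$.
By Lemma~\ref{lem:ray}, $H_j=H_m$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
The line does require its own learner.
If the list began with $\{z\leq 0\}$ and $\{z\leq 1\}$, and an informant for $\{z\leq 2\}$ presented the point $2$ first and never again, then the counter would stay at $\{z\leq 1\}$ forever.

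\section{Additional Properties}\label{sec:additional}

Throughout this section $d\geq 2$.
The counting learner stores no data in its hypotheses, so it does not depend on a half-space having several indices.
It also meets a standard requirement: a learner is \emph{conservative} \cite{Ang80} if it never abandons a hypothesis that fits all data seen so far.

\begin{corollary}\label{cor:count}
Let $(L_i)_{i\in\N}$ be any hypothesis space that lists $\CalC_d$, with or without repetitions.
The counting learner for this list learns $\CalC_d$ conservatively, with at most $m$ mind changes on every informant for $L_m$.
\end{corollary}

\begin{proof}
The proof in Section~\ref{sec:higher} applies to any such list and shows that the counter never exceeds $m$.
Every mind change is caused by a datum that the abandoned hypothesis misclassifies.
\end{proof}

For instance, list the coefficient vectors by nondecreasing maximum norm.
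A target whose coefficients have absolute value at most $B$ is then learned with fewer than $(2B+1)^{d+1}$ mind changes, however large the presented points are.
The learner of \cite{KKS20} admits no bound in terms of the target, since $N$ distinct positive points at the start of the informant cause $N$ mind changes.

The same argument also handles a learner that fits each new half-space to the data, in the manner of a support vector machine with integer weights.
Its hypotheses are codes of pairs $(w,S)$, where $w\in\Z\times\Z^d$ and $S$ is a finite set of data, and such a pair denotes $H(w)$.
It starts with $(0,\varnothing)$ and ignores correctly classified data.
It adds each misclassified datum to $S$ and then replaces $w$ by a shortest integer vector $w'$ such that $H(w')$ classifies all of $S$ correctly, breaking ties lexicographically.

\begin{corollary}
The shortest-vector learner learns $\CalC_d$ from informant.
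\end{corollary}

\begin{proof}
Let the target be $H(w^*)$.
Since $w^*$ is always a candidate, each search terminates with a vector no longer than $w^*$.
There are finitely many such integer vectors, and an abandoned one never returns because it misclassifies a datum in $S$.
Hence there are finitely many mind changes.
The last hypothesis can be wrong only on points presented before it was adopted, so it is correct by Lemma~\ref{lem:ray}.
\end{proof}

\end{document}
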